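# Chasing Pareto Sets of Strongly Convex Objectives and Application to Mean-Variance Portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision in $\mathbb R^n$ must be kept Pareto optimal for $q$ objectives that are replaced $T$ times, and each change of decision costs its Euclidean length. We ask how much more an online rule must pay than a planner who knows the future. For unconstrained, smooth, strongly convex objectives with condition number at most $\kappa$, we prove that the best deterministic competitive ratio is of order
$$\big(1+(\kappa-1)T\big)^{1-1/\min\{q,n\}},$$
with constants that depend only on $\min\{q,n\}$ and on an upper bound for $\kappa$. The method that attains this order selects weights on a convex model and then restores Pareto optimality with the weights fixed. In contrast, moving to the nearest Pareto point has a ratio exponential in $T$ for every $\kappa>1$, already for two quadratics in the plane. For mean-variance portfolios with arbitrary positive definite covariances, the best deterministic ratio is at most 3 with short sales, and of order $\sqrt T$ without them for any fixed number $n\ge4$ of assets.

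**Key words:** Multi-Objective Optimization, Weighted-Sum Scalarization, Online Algorithms, Convex Body Chasing, Portfolio Selection.

**AMS Subject Classification:** 90C29, 68W27, 91G10.

## 1 Introduction

A multiobjective problem usually has a continuum of Pareto points, and a further criterion is needed to select one [1]. Bueno, Haeser and Martínez [2] apply their Inexact Restoration method to the following criterion: among the minimizers of weighted sums of the objectives, take the one closest to the decision currently in force. Their motivating example is an investor who wants an efficient portfolio and wishes to trade as little as possible.

That work concerns a single revision. However, the revised decision is the one in force when the data change again. Suppose that Pareto sets $Z_1,\dots,Z_T$ are revealed one at a time and that, starting from $x^0$, one must choose $x^t\in Z_t$ before seeing $Z_{t+1}$. We compare
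$$\mathrm{cost}=\sum_{t=1}^T\|x^t-x^{t-1}\|\qquad\text{with}\qquad \mathrm{OPT}=\min\Big\{\sum_{t=1}^T\|z^t-z^{t-1}\| : z^0=x^0,\ z^t\in Z_t\Big\}.\tag{1}$$
The *competitive ratio* of a rule is the least $\omega$ such that $\mathrm{cost}\le\omega\,\mathrm{OPT}$ on every instance. Does minimal variation at each revision give nearly minimal total variation? If not, what is the best ratio that a rule can achieve?

Problem (1) is a metrical task system [3]. With convex sets $Z_t$ it is the convex body chasing problem of Friedman and Linial [4]. A ratio independent of $T$ in every dimension was obtained in [5] and reduced to $O(n)$ in [6, 7]. A lower bound of the same order appears in the recent preprint [8], and the ambient dimension can be replaced by that of the sets [9]. Sets with a bounded number of points also admit a bounded ratio (see [10, 11]), whereas chasing convex sets with two servers does not [12].

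Pareto sets are in general neither convex nor finite. Their geometry under strong convexity, and optimization over one fixed Pareto set, are studied in [13, 14]. Time-varying objectives are treated in [15] in terms of regret. We have not found a competitive analysis of (1) for Pareto sets in the literature.

In this work we consider $q$ unconstrained, smooth, strongly convex objectives with condition number at most $\kappa\le\bar\kappa$. With $p=\min\{q,n\}$, our results are the following.

1. The best deterministic ratio is $(1+(\kappa-1)T)^{1-1/p}$, up to factors that depend only on $p$ and $\bar\kappa$. For $q\ge2n-1$ the lower bound holds with quadratic objectives.
2. For $p\ge2$ and $\kappa>1$, not even a randomized rule has a ratio independent of $T$.
3. For $p\ge2$ and $\kappa>1$, the nearest-point rule can diverge exponentially while one fixed decision remains Pareto optimal throughout. For $\kappa<2$ we find the exact base of the exponential.

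For $\kappa=1$ the Pareto sets are exactly the polytopes with at most $q$ vertices. The first result therefore extends the horizon-independent bound for convex polytopes to a nonconvex family. For $p\ge2$, it shows that such a bound survives precisely as long as $(\kappa-1)T$ is bounded.

Several ingredients are borrowed. We use the algorithm of [7, 9] as a subroutine, and restoration with fixed weights comes from [2]. Touring the candidate states, and an adversary that attacks the present state, go back to [3]. Alternating a request with a flat one is used in [5]. The new part is the link between the geometry of Pareto sets and the length of the tours, including a recursion over scales that saves one dimension when $q>n$ without a logarithmic loss.

Section 2 describes the method and Section 3 bounds its cost. Section 4 contains the lower bounds. The nearest-point rule is analyzed in Section 5 and portfolios in Section 6. Section 7 collects conclusions and open cases.

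**Notation**

- $\|\cdot\|$ is the Euclidean norm, $B(c,r)$ is a closed ball, and $\angle(u,v)$ is the angle between two nonzero vectors.
- $\Delta=\{w\in\mathbb R^q: w\ge0,\ \sum_iw_i=1\}$ and $s_+=\max\{s,0\}$.
- $\varepsilon=\kappa-1$, $\delta=(\kappa-1)/(\kappa+1)$ and $\alpha=\arcsin\delta$. The value of $\alpha$ for $\bar\kappa$ is $\bar\alpha$.
- $C$ denotes positive constants that depend only on $p$ and $\bar\kappa$, and may change from line to line.

## 2 Basic Method

A *request* is a list of objectives $f_1,\dots,f_q:\mathbb R^n\to\mathbb R$. Sections 2–5 use the following assumption.

**Assumption P1.** *Every objective is differentiable and 1-strongly convex, and its gradient is $\kappa$-Lipschitz, where $1\le\kappa\le\bar\kappa$.*

For $w\in\Delta$, let $x(w)$ be the minimizer of $f_w=\sum_iw_if_i$. By strict convexity, the Pareto set of the request is [1]
$$Z=\{x(w):w\in\Delta\}=\big\{x: 0\in\operatorname{conv}\{\nabla f_1(x),\dots,\nabla f_q(x)\}\big\}.$$
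This set does not change if an objective is repeated or multiplied by a positive number. Thus only the condition number of each objective matters. In examples we may use fewer than $q$ objectives, with Hessian eigenvalues in $[1-\delta,1+\delta]$.

Let $d=x-x'\neq0$ and $g=\nabla f_w(x)-\nabla f_w(x')$. The standard inequality $(\kappa+1)g^Td\ge\kappa\|d\|^2+\|g\|^2$ [16, Theorem 2.1.12] can be written as $\|g-\frac{\kappa+1}2d\|\le\frac{\kappa-1}2\|d\|$. Hence
$$\|d\|\le\|g\|\le\kappa\|d\|,\qquad\|g-d\|\le\varepsilon\|d\|,\qquad\angle(g,d)\le\alpha.\tag{2}$$
In particular,
$$\|x(w)-x(w')\|\le\|\nabla f_{w'}(x(w))\|=\Big\|\sum_i(w_i'-w_i)\nabla f_i(x(w))\Big\|.\tag{3}$$
So $x(\cdot)$ is continuous, and $Z$ is compact and connected.

We rely on the following result, which combines [7, Theorem 1.1] and [9, Theorem 3.1].

**Theorem 2.1 (Sellke; Argue, Gupta and Guruganesh).** *For nonempty closed convex sets of dimension at most $k$ in $\mathbb R^n$, there is a deterministic online rule whose cost is at most $2k+1$ times the offline optimum, for every starting point and every number of requests.*

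We call this rule, with $k=p$, the *convex chaser*. If $p=1$, each $Z_t$ is a point or an interval, and Theorem 2.1 gives ratio at most 3. We now assume $p\ge2$.

At each moment, the first request that has not been served is *pending*. The method may move through finitely many tentative positions. It *serves* the pending request by declaring its position, which must lie in $Z_t$, to be $x^t$. Everything stops when request $T$ has been served. By the triangle inequality, the cost (1) is at most the distance travelled.

The first procedure serves requests near a center $c$ for as long as this is cheap.

**Algorithm 2.1.** Local$(c,r)$.

**Step 0. New block.** Move to $c$ and start a new copy of the convex chaser at $c$.

**Step 1. Choice of weights.** For the pending request, define $y(w)=c-\nabla f_w(c)$. Submit the polytope $\{y(w):w\in\Delta\}$, of dimension at most $p$, to the chaser. Write its answer as $y(w^t)$.

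**Step 2. Exit test.** If the chaser has now travelled more than $\gamma r$ in this block, where $\gamma=7\kappa(2p+1)$, move to $c$ and return. The request remains pending.

**Step 3. Restoration.** Serve the request at $x(w^t)$. If $\varepsilon>0$ and this block has served $\lceil1/\varepsilon\rceil$ requests, go to Step 0. Otherwise go to Step 1.

The centers come from tours. An *$h$-tour* of a bounded set $S$ is a finite sequence that begins and ends at $x^0$, has steps of length at most $h$, and has a term within distance $h$ of each point of $S$. We always use a tour with the least number of terms.

The method keeps a guess $D$ for OPT. We write
$$B=B(x^0,D),\qquad r=D/N,\qquad\text{where } N=2^L,\ L\in\{0,1,\dots\},\quad N\le(1+\varepsilon T)^{1/p}<2N.$$

For $q>n$ we also need a finite family of cones. Let $\beta=(\pi/2-\bar\alpha)/2$ and $b=1/\sin\beta$. Fix unit vectors $u_1,\dots,u_J$, with $J\le C$, such that every unit vector makes an angle at most $\beta$ with one of them. Let $\pi_j$ be the orthogonal projection onto $u_j^\perp$, and put
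$$k_j(d)=u_j^Td-\cot\beta\,\|\pi_jd\|,\qquad K_j=\{d:k_j(d)\ge0\}.$$
The function $k_j$ is $b$-Lipschitz, and $K_j$ is the circular cone with axis $u_j$ and half-angle $\beta$.

**Algorithm 2.2.** Search$(\ell,S)$, for $0\le\ell\le L$ and $S\subseteq B$. Set $h=2^{-\ell}D$.

**Step 1. Finest level.** If $\ell=L$, follow an $r$-tour of $S$, call Local$(c,r)$ at each of its terms $c$, and return.

**Step 2. Collection of cones.** Set $A_1=\dots=A_J=\emptyset$ and follow an $h$-tour of $S$. At each term $c$, serve requests without moving for as long as they contain $c$. When the pending set $Z_t$ does not contain $c$, choose $j$ such that
$$(c+K_j)\cap Z_t=\emptyset,\tag{4}$$
add $c$ to $A_j$, and go on to the next term.

**Step 3. Refinement.** For $A_j\ne\emptyset$ put $\psi_j(x)=\max_{c\in A_j}k_j(x-c)$, and define
$$S'=\{x\in B:|\psi_j(x)|\le bh\text{ for some } j\text{ with }A_j\neq\emptyset\}.$$
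Call Search$(\ell+1,S')$ twice in succession, and return.

**Algorithm 2.3.** Pareto set chasing.

**Step 0. Initialization.** Serve requests at $x^0$ for as long as they contain it. At the first $Z_t$ that does not, set $D=\operatorname{dist}(x^0,Z_t)$.

**Step 1. Stage.** If $q>n$, call Search$(0,B)$. If $q\le n$, perform $N$ *sweeps*. A sweep takes the set $Z$ that is pending when it begins, follows an $r$-tour of $Z\cap B$, and calls Local$(c,r)$ at each term $c$.

**Step 2. Update.** Set $D\leftarrow2D$ and go to Step 1.

The next lemma shows that Step 2 of Algorithm 2.2 can always be carried out.

**Lemma 2.1.** *Under Assumption P1, if $c\notin Z$, then $(c+K_j)\cap Z=\emptyset$ for some $j$.*

*Proof.* Since $0\notin\operatorname{conv}\{\nabla f_i(c)\}$, there is a unit vector $u$ with $u^T\nabla f_i(c)>0$ for all $i$. Take $j$ with $\angle(u,u_j)\le\beta$. For $0\ne d\in K_j$, (2) gives
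$$\angle\big(u,\nabla f_i(c+d)-\nabla f_i(c)\big)\le2\beta+\alpha\le\pi/2.$$
Therefore $u^T\nabla f_i(c+d)>0$ for all $i$, and $c+d\notin Z$. $\square$

## 3 Competitive Analysis

Throughout this section Assumption P1 holds, and the lemmas concern the case $p\ge2$.

If a procedure begins while request $t_1$ is pending and returns while request $t_2\ge t_1$ is pending, its *window* is $\{t_1,\dots,t_2\}$. A *path* on the window is a choice of points $z^t\in Z_t$ for $t_1\le t\le t_2$. Its *length* is $\sum_{t=t_1+1}^{t_2}\|z^t-z^{t-1}\|$. The windows of successive procedures share at most one index, so the lengths of a path on them can be added without double counting.

The first lemma says that Local returns only when no short path stays near its center.

**Lemma 3.1.** *For a call of Local$(c,r)$ the following hold.*

1. *If the call returns, no path on its window lies in $B(c,2r)$ and has length at most $r$.*
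2. *If it serves $s$ requests, it travels at most $Cr(1+\varepsilon s)$.*

*Proof.* Apply (2) with $d=c-x(w)$ and $g=\nabla f_w(c)=c-y(w)$. This gives
$$\|y(w)-x(w)\|\le\varepsilon\|x(w)-c\|\le\varepsilon\|y(w)-c\|.\tag{5}$$
The number $\nu$ of polytopes submitted in a block satisfies $\varepsilon\nu\le1+\varepsilon=\kappa$.

Suppose that a path as in item 1 exists, and restrict it to the last block. Replace each of its points $x(w)$ by the corresponding $y(w)$. By (5), each point moves by at most $2\varepsilon r$. Starting from $c$, the submitted polytopes can therefore be visited at cost at most
$$2r+r+4\varepsilon\nu r\le7\kappa r.$$
By Theorem 2.1 the chaser has travelled at most $\gamma r$, which contradicts the exit test.

For item 2, consider the requests served in one block. The chaser's answers to them form, with $c$, a closed walk of length at most $2\gamma r$ inside $B(c,\gamma r)$. By (5), restoration moves each answer by at most $\varepsilon\gamma r$. So the block costs at most $2\gamma r+2\varepsilon\nu\gamma r\le4\kappa\gamma r$. There are at most $1+\varepsilon s$ blocks. $\square$

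Next we show that the guess is doubled only when it is too small.

**Lemma 3.2.** *If a stage is completed, then $\mathrm{OPT}>D$.*

*Proof.* If $\mathrm{OPT}\le D$, an optimal sequence gives a path on the window of the stage that lies in $B$ and has length at most $D$. We show that there is no such path.

Let $q\le n$. A path in $B$ on the window of a sweep starts in the toured set $Z\cap B$, hence within $r$ of some term $c$. If its length were at most $r$, it would stay in $B(c,2r)$, contrary to Lemma 3.1. Adding over the $N$ sweeps gives a length greater than $D$.

Let $q>n$. We prove the following claim by downward induction on $\ell$; its case $\ell=0$ finishes the proof.

*If Search$(\ell,S)$ returns, every path on its window that lies in $S$ has length greater than $h=2^{-\ell}D$.*

For $\ell=L$ the argument for a sweep applies. Let $\ell<L$, and suppose that a path in $S$ has length at most $h$. Let $z$ be any of its points. Some term $c$ of the tour is within $h$ of $z$. If $j$ is an index with $c\in A_j$, then
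$$\psi_j(z)\ge k_j(z-c)\ge-bh.$$
On the other hand, by (4), for each $c'\in A_j$ there is a time $t$ in the window with $k_j(z^t-c')<0$. Since $\|z-z^t\|\le h$, we get $k_j(z-c')\le bh$. Hence $|\psi_j(z)|\le bh$.

Thus the whole path lies in $S'$. By the claim for the two recursive calls, its length exceeds $h/2+h/2$, a contradiction. $\square$

It remains to count the terms of the tours. We begin with a standard covering argument.

**Lemma 3.3.** *Let $m\ge1$, $\lambda\ge1$ and $0<h\le D$. Let $W$ be a convex subset of a normed space, with dimension at most $m$ and diameter at most 2. Suppose that $\varphi:W\to\mathbb R^n$ is $\lambda D$-Lipschitz and that $\varphi(W)$ meets $B(x^0,\lambda D)$. Then $\varphi(W)$ has an $h$-tour with at most $C_{m,\lambda}(D/h)^m$ terms.*

*Proof.* Let $\eta=h/(2\lambda D)$, and take a maximal subset of $W$ with pairwise distances greater than $\eta$. Comparing volumes, it has at most $(1+4/\eta)^m$ points. The closed balls of radius $\eta$ about these points cover the connected set $W$. So the graph that joins points at distance at most $2\eta$ is connected.

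Walk around a spanning tree of this graph and apply $\varphi$. The resulting sequence has steps of length at most $h$ and passes within $h$ of every point of $\varphi(W)$. Each of its ends can be joined to $x^0$ in $\lceil3\lambda D/h\rceil$ steps. $\square$

**Lemma 3.4.** *Every $h$-tour used in a stage has at most $C(D/h)^{p-1}$ terms.*

*Proof.* Let $q\le n$. We may assume $Z\cap B\ne\emptyset$. Let $G$ be the matrix with columns $\nabla f_i(x^0)$. These columns may be arbitrarily large compared with $D$, so we use a norm adapted to them:
$$|u|_*=\max\Big\{\|u\|_1,\frac{\|Gu\|}{\kappa D}\Big\},\qquad W=\{w\in\Delta:\|Gw\|\le\kappa D\}.$$
The set $W$ is convex, with dimension at most $q-1$ and diameter at most 2 in this norm. By (2),
$$\|x(w)-x^0\|\le\|Gw\|\le\kappa\|x(w)-x^0\|.$$
Hence $Z\cap B\subseteq x(W)\subseteq B(x^0,\kappa D)$. For $w,w'\in W$, (3) now gives
$$\|x(w)-x(w')\|\le\|G(w'-w)\|+\kappa^2D\|w'-w\|_1\le(\bar\kappa+\bar\kappa^2)D\,|w'-w|_*.$$
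Lemma 3.3 applies with $m=q-1$.

Let $q>n$. At level 0 the single term $x^0$ is a $D$-tour of $B$. Every other tour is an $(h/2)$-tour of a set $S'$ built at scale $h$. For $A_j\neq\emptyset$ we can write
$$\psi_j(x)=u_j^Tx-\phi_j(\pi_jx),\qquad \phi_j(\xi)=\min_{c\in A_j}\big(u_j^Tc+\cot\beta\,\|\xi-\pi_jc\|\big).$$
The graph $\Gamma_j=\{\xi+\phi_j(\xi)u_j:\xi\in\pi_jB\}$ is a $bD$-Lipschitz image of the unit ball of $u_j^\perp$. Every $x\in B$ with $|\psi_j(x)|\le bh$ lies within $bh$ of $\Gamma_j$. Discard the indices $j$ for which there is no such $x$.

For each remaining $j$, Lemma 3.3 with $\lambda=1+b$ gives an $(h/2)$-tour of $\Gamma_j$ with at most $C(D/h)^{n-1}$ terms. At each term $c$, insert a closed excursion with steps at most $h/2$ that passes within $h/2$ of every point of $B(c,(b+1)h)$. Such an excursion needs at most $C$ terms, because $n=p$. Concatenating over $j$ gives the required tour of $S'$. $\square$

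We can now state the guarantee of the method.

**Theorem 3.1.** *Under Assumption P1 there is a deterministic online rule, namely Algorithm 2.3 if $p\ge2$, that serves all requests and satisfies*
$$\mathrm{cost}\le C\,\big(1+(\kappa-1)T\big)^{1-1/p}\,\mathrm{OPT}.$$

*Proof.* The case $p=1$ was settled in Section 2. Otherwise, the first guess satisfies $0<D\le\mathrm{OPT}$. By Lemma 3.2 every guess is at most $2\,\mathrm{OPT}$. So there are finitely many stages, and the guesses add up to at most $4\,\mathrm{OPT}$. A stage makes finitely many moves while any one request is pending. Hence all requests are served.

Consider one stage. If $q\le n$, Lemma 3.4 shows that its $N$ tours have total length at most $CDN^{p-1}$. If $q>n$, there are at most $2^\ell$ calls at level $\ell$, and the total length of the tours is at most
$$\sum_{\ell=0}^L2^\ell\cdot C2^{\ell(p-1)}\cdot2^{-\ell}D\le2CDN^{p-1}.$$
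In both cases Local is called at most $CN^p$ times. By Lemma 3.1 these calls cost at most $Cr(N^p+\varepsilon T)$ in total. By the choice of $N$, the stage costs at most
$$CD\Big(N^{p-1}+\frac{\varepsilon T}N\Big)\le CD(1+\varepsilon T)^{1-1/p}.$$
Summing over the stages completes the proof. $\square$

**Remark.** The horizon need not be known. If $\varepsilon=0$ or $p=1$ it is not used. Otherwise, run the method on consecutive batches of $\lceil2^j/\varepsilon\rceil$ requests, $j=0,1,\dots$, going back to $x^0$ after each batch. Going back at most doubles the cost, each batch has optimum at most OPT, and the bounds are dominated by a geometric series.

## 4 Sharpness of the Bound

Let $1\le m<n$, and identify $\mathbb R^m$ with $\mathbb R^m\times\{0\}\subset\mathbb R^n$. Given a cube $Q\subset\mathbb R^m$, choose a simplex $P=\operatorname{conv}\{a_1,\dots,a_{m+1}\}$ with $Q\subseteq P\subset\mathbb R^m$. It is the Pareto set of the objectives $\frac12\|x-a_i\|^2$. The next lemma makes a dent in this set at a prescribed point.

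**Lemma 4.1.** *There is $\sigma\in(0,1]$, depending only on $m$, such that for every $Q$ and every $c\in\mathbb R^m$ there is a request satisfying Assumption P1 whose Pareto set $Z_c$ has these properties:*

(a) $\operatorname{dist}(c,Z_c)\ge\sigma\delta$;

(b) $\operatorname{dist}(z,Z_c)\le\delta$ *for all* $z\in Q$;

(c) $z\in Z_c$ *for all* $z\in Q$ *with* $\|z-c\|\ge1/\sigma$.

*The request may be taken to consist of $m+1$ objectives, or of $2m+1$ quadratic objectives.*

*Proof.* Decreasing $\sigma$ preserves (a)–(c), so the two constructions can be treated separately.

*Construction with $m+1$ objectives.* Let $\chi(x)=\frac1{42}x_{m+1}(1-\|x\|^2)_+^3$. This function is $C^2$ and vanishes outside the unit ball. Differentiation gives $\nabla\chi(0)=e_{m+1}/42$ and $\|\nabla^2\chi\|\le(12+6+24)/42=1$. Hence also $\|\nabla\chi\|\le1$. Take
$$f_i(x)=\tfrac12\|x-a_i\|^2+\delta\chi(x-c),\qquad i=1,\dots,m+1.$$
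The Hessian eigenvalues lie in $[1-\delta,1+\delta]$. The point $x(w)$ is the solution of $\Psi(x)=\sum_iw_ia_i$, where $\Psi(x)=x+\delta\nabla\chi(x-c)$.

The map $\Psi$ moves points by at most $\delta$ and is the identity for $\|x-c\|\ge1$. This gives (b) and (c). For $x\in Z_c$, the $(m+1)$-th coordinate of $\Psi(c)-\Psi(x)$ is $\delta/42$. Since $\Psi$ is 2-Lipschitz, (a) holds with $\sigma=1/84$.

*Construction with $2m+1$ quadratics.* Write $x=(\xi,y,\zeta)\in\mathbb R^m\times\mathbb R\times\mathbb R^{n-m-1}$. For $(a,v)\in\mathbb R^m\times\mathbb R^m$ with $\|v\|\le1$, let
$$f_{a,v}(x)=\tfrac12\|x\|^2-a^T\xi+\delta y\big(v^T(\xi-c)-1\big).$$
Its Hessian eigenvalues lie in $[1-\delta,1+\delta]$, and its minimizer is characterized by
$$\xi=a-\delta yv,\qquad y=\delta\big(1-v^T(\xi-c)\big),\qquad\zeta=0.\tag{6}$$
A regular simplex inscribed in the unit ball of $\mathbb R^{2m}$ has inradius $1/(2m)$. Stretching it in the $a$-coordinates gives a simplex $\Sigma$ with
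$$Q\times\{\|v\|\le\sigma\}\subseteq\Sigma\subseteq\mathbb R^m\times\{\|v\|\le1\},\qquad\sigma=\frac1{4m}.$$
Take the objectives $f_{a,v}$ at its $2m+1$ vertices. Since $f_{a,v}$ is affine in $(a,v)$, the set $Z_c$ consists of the solutions of (6) with $(a,v)\in\Sigma$.

Every such solution has $\|\xi-c\|\ge1/2$ or $y\ge\delta/2$, which gives (a). The choice $(a,v)=(z,0)$ gives the point $(z,\delta,0)$ and proves (b). The choice $a=z$, $v=(z-c)/\|z-c\|^2$ gives $(z,0,0)$ and proves (c). $\square$

**Theorem 4.1.** *Let $R$ be the infimum of the competitive ratios of deterministic rules for $T$ requests under Assumption P1. Then*
$$C^{-1}\big(1+(\kappa-1)T\big)^{1-1/p}\le R\le C\big(1+(\kappa-1)T\big)^{1-1/p}.$$
*If $q\ge2n-1$, the same holds when all objectives are required to be quadratic.*

*Proof.* The upper bound is Theorem 3.1. Put $m=p-1$ and $T'=\lfloor T/2\rfloor$. Since $R\ge1$ and $\varepsilon\le(\bar\kappa+1)\delta$, we may assume $m\ge1$ and $\delta T'\ge1$. Lemma 4.1 is available because $q\ge m+1$, and its quadratic version is available if $q\ge2n-1$.

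Let $K=\lceil(\delta T')^{1/p}\rceil$, let $\Gamma=(2/\sigma)\{0,\dots,K-1\}^m$, and let $Q$ be a cube containing $\Gamma$. Start at $x^0=0$. At odd times request $P$. At even times request $Z_c$, where $c\in P$ is the previous answer of the rule. By (a), the rule pays at least $\sigma\delta T'$.

Each center $c$ is at distance less than $1/\sigma$ from at most one point of $\Gamma$. So some $z\in\Gamma$ is that close to at most $T'/K^m$ of the centers. A planner can go to $z$ and, by (b) and (c), leave it only on those occasions, paying at most $2\delta$ each time. Thus
$$\mathrm{OPT}\le\frac{2\sqrt m}\sigma K+\frac{2\delta T'}{K^m}\le C(\delta T')^{1/p}.$$
The ratio is therefore at least $C^{-1}(\delta T')^{1-1/p}$. Finally, $1+\delta T\le4\delta T'$. $\square$

**Remark.** If arbitrary closed sets may be requested, the same argument works with $m=n$, $P=\mathbb R^n$ and $Z_c=\{x:\|x-c\|\ge1\}$. It gives a lower bound of order $T^{1-1/(n+1)}$. Hence, under Assumption P1, Pareto sets are strictly easier to chase than general sets, however many objectives there are.

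The adversary above observes the answers. Randomization hides them, but does not restore a bounded ratio. We use the following result of [10]: on every metric space with at least $k+1$ points, the randomized competitive ratio of the $k$-server problem is $\Omega(\log k)$. On exactly $k+1$ points, that problem consists of moving one *hole*, which must leave a point when the point is requested and pays the distance moved.

**Theorem 4.2.** *Let $p\ge2$ and $\kappa>1$. No randomized online rule has expected cost at most $\omega\,\mathrm{OPT}$, with one finite $\omega$, on all fixed finite sequences of requests satisfying Assumption P1.*

*Proof.* Suppose that such a rule exists. Take $m=1$, $\Gamma=(4/\sigma)\{0,\dots,k\}$ and $P=Q=\operatorname{conv}\Gamma$. Start both the rule and the hole at 0.

Given a server request $g\in\Gamma$, let $F=\{c\in P:\operatorname{dist}(c,\Gamma\setminus\{g\})\ge1/\sigma\}$. A *pass* consists of $P$, followed by the sets $Z_c$ for $c$ in a fixed finite $(\sigma\delta/2)$-net of $F$ contained in $F$. By (c), all these sets contain $\Gamma\setminus\{g\}$. By (a), if the rule answers $P$ with a point of $F$, it pays at least $\sigma\delta/2$ in the pass. Replace $g$ by $\lceil2\operatorname{diam}\Gamma/(\sigma\delta)\rceil$ passes. The resulting sequence does not depend on the answers, and its optimum is at most that of the hole.

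Call $g$ *good* if some answer to $P$ in these passes lies outside $F$. In that case move the hole to the point of $\Gamma\setminus\{g\}$ within $1/\sigma$ of the first such answer. Otherwise move it to any point of $\Gamma\setminus\{g\}$. Regard the start as good.

On a request that is not good the rule pays at least $\operatorname{diam}\Gamma$, while the two adjacent moves of the hole cost at most twice that. A nonzero move between two consecutive good requests has length $d\ge4/\sigma$, and the rule travels at least $d-2/\sigma\ge d/2$ between the two selected answers. So the hole pays at most four times as much as the rule. This gives a $4\omega$-competitive $k$-server algorithm on $\Gamma$ for every $k$, a contradiction. $\square$

## 5 The Nearest-Point Rule

Applying the criterion of [2] at every revision gives the rule
$$x^t\in\operatorname{argmin}\{\|x-x^{t-1}\|:x\in Z_t\}.\tag{7}$$
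Projection onto a convex set never increases the distance to a point of that set. For Pareto sets with $1<\kappa<2$, the largest possible factor of increase turns out to be
$$\rho=\frac1{\cos2\alpha}=\frac1{1-2\delta^2}>1.$$
The first part of the proof uses an angle argument of the kind employed in [17] to locate the minimizer of a sum.

**Lemma 5.1.** *Let $1<\kappa<2$.*

1. *Under Assumption P1, if $x'$ is a point of $Z$ nearest to $\bar x$, then $\|x'-z\|\le\rho\|\bar x-z\|$ for all $z\in Z$.*
2. *For every $\bar x\in\mathbb R^2\setminus\{0\}$ there are two quadratics with condition number $\kappa$ such that $0\in Z$, the point $x'\in Z$ nearest to $\bar x$ is unique, $\|x'\|=\rho\|\bar x\|$, and $\|x'-\bar x\|=\|x'\|\sin2\alpha$.*

*Proof.* For item 1, let $x'=x(w')$ and $z=x(w)\ne x'$. For $0<s<1$ put $x_s=x((1-s)w'+sw)$. Then
$$(1-s)\nabla f_{w'}(x_s)=-s\nabla f_w(x_s),$$
and this vector is nonzero because $x'\neq z$. By (2), it makes an angle at most $\alpha$ with each of $x_s-x'$ and $z-x_s$.

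Let $u$ be a limit point of $(x_s-x')/\|x_s-x'\|$ as $s\to0$. Then $\angle(u,z-x')\le2\alpha$. Also $u^T(\bar x-x')\le0$, since $x'$ is nearest to $\bar x$. Therefore
$$\|z-\bar x\|\ge u^T(z-\bar x)\ge u^T(z-x')\ge\|z-x'\|\cos2\alpha.$$

For item 2, put $a=(\cos\alpha,-\sin\alpha)$ and $v=(\cos\alpha,\sin\alpha)$. After a rotation and a dilation, $\bar x=(\cos2\alpha)v$. Define
$$H_s=\begin{pmatrix}1+\delta^2&(2s-1)\delta\cos\alpha\\(2s-1)\delta\cos\alpha&1-\delta^2\end{pmatrix}=sH_1+(1-s)H_0.$$
Both $H_0$ and $H_1$ have eigenvalues $1\pm\delta$, and $H_1a=(\cos\alpha,0)$. Take $f_1(x)=\frac12x^TH_1x$ and $f_2(x)=\frac12(x-a)^TH_0(x-a)$. The minimizer of $sf_1+(1-s)f_2$ is
$$x_s=a-sH_s^{-1}H_1a=a-s\eta_s\big(sa+(1-s)v\big),\qquad\eta_s=\frac{\cos^2\alpha}{\det H_s}.$$
In particular, $x_0=a$ and $x_1=0$.

Since $H_s$ has trace 2, we have $\eta_s\ge\cos^2\alpha$. Moreover, $(a-\bar x)^Tv=0$, $(a-\bar x)^Ta=\sin^22\alpha$, and $\|sa+(1-s)v\|\ge\cos\alpha$. Hence
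$$\begin{aligned}\|x_s-\bar x\|^2-\|a-\bar x\|^2&=s^2\eta_s\big(\eta_s\|sa+(1-s)v\|^2-2\sin^22\alpha\big)\\&\ge s^2\eta_s(1-9\delta^2)\cos^2\alpha.\end{aligned}$$
This is positive for $s>0$, because $\delta<1/3$. So $x'=a$, with $\|a\|=1=\rho\|\bar x\|$ and $\|a-\bar x\|=\sin2\alpha$. $\square$

**Theorem 5.1.** *Suppose that Assumption P1 holds, $p\ge2$ and $1<\kappa<2$. Then the competitive ratio of (7) lies between*
$$\rho^T\sin2\alpha\qquad\text{and}\qquad\frac{\rho^T-1}{\rho-1}.$$
*The lower bound needs only two quadratics in the plane. For $\kappa\ge2$ the ratio is also at least exponential in $T$.*

*Proof.* Let $(z^t)$ be optimal in (1), and put $d_t=\|x^{t-1}-z^t\|$. Lemma 5.1 gives $d_{t+1}\le\rho d_t+\|z^{t+1}-z^t\|$. Since $d_1=\|z^1-z^0\|$, it follows that $d_t\le\rho^{t-1}\mathrm{OPT}$. Step $t$ of (7) costs at most $d_t$, which proves the upper bound.

For the lower bound, start at a unit vector of the plane and apply item 2 of the lemma at every step. If $n>2$, add $\frac12\sum_{i>2}x_i^2$ to both objectives. The origin belongs to every $Z_t$, so $\mathrm{OPT}\le1$. The last step alone costs $\rho^T\sin2\alpha$. These instances remain admissible when $\kappa$ is increased. $\square$

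## 6 Application to Mean-Variance Portfolios

We now turn to the portfolio model considered in [2]. A request is a positive definite covariance matrix $M$ and a vector $v$ of expected returns. The objectives are $x^TMx$ and $-v^Tx$. The feasible set is the hyperplane $\sum_ix_i=1$ if short sales are allowed, and the simplex $X=\{x\ge0:\sum_ix_i=1\}$ otherwise. Assumption P1 is not in force, and we impose no bound on the condition number of $M$.

The Pareto set $E$ consists of the minimizers of $\frac12x^TMx-\lambda v^Tx$ over the feasible set, for $\lambda\ge0$. On the hyperplane the minimizer is affine in $\lambda$, so $E$ is a point or a half-line. On $X$ it is continuous in $\lambda$, and affine on the interval of values of $\lambda$ that give any one support. So $E$ is a union of fewer than $2^n$ closed segments, the critical lines of Markowitz [18].

**Theorem 6.1.** *Consider $T$ mean-variance requests with $n$ assets and positive definite covariances.*

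1. *With short sales, there is a deterministic rule with ratio at most 3.*
2. *Without short sales, there is a deterministic rule with ratio at most $C_n\sqrt T$, where $C_n$ depends only on $n$.*
3. *Without short sales and with $n\ge4$, every deterministic rule has ratio at least $\sqrt{\lfloor T/2\rfloor}/48$.*

*Proof.* Item 1 is Theorem 2.1 with $k=1$.

For item 2, run Algorithm 2.3 with sweeps and $N\le\sqrt T<2N$. Replace Local by the following procedure. While the pending set meets $B(c,2r)$, serve it at a point of that ball and go back to $c$; otherwise return. Item 1 of Lemma 3.1 holds trivially, so Lemma 3.2 remains valid. Lemma 3.3, applied to each segment of $E\cap B$, gives $r$-tours with $O(2^nN)$ terms. A stage therefore costs $O(2^nND)+4TD/N$, and we conclude as in Theorem 3.1.

For item 3, assume $T'=\lfloor T/2\rfloor\ge1$ and set
$$z(s)=(1-s,s,0,\dots,0),\qquad\eta=\frac1{12\sqrt{T'}},\qquad\tau=\frac1{12T'}.$$
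Every strictly convex quadratic on the hyperplane $\sum_ix_i=1$ is a variance, up to an additive constant. Indeed, its homogenization is positive definite on $\{\sum_ix_i=0\}$, and adding a large multiple of $(\sum_ix_i)^2$ makes it positive definite on $\mathbb R^n$. So we may specify risks by such quadratics.

The return $x_1$ and the risk $\|x-z(\frac12)\|^2$ have Pareto set $P=\{z(s):0\le s\le\frac12\}$.

To make a dent at $z(c)$, where $0\le c\le\frac12$, use the coordinates $s=x_2$, $y=x_3$, $k=x_4/\tau$ and $x_5,\dots,x_n$. Write $d=s-c$. Take the return $s$ and the strictly convex risk
$$V=\Lambda s+\tfrac12s^2+\tfrac12(y+k-d-\eta)^2+\tfrac12(k-2d)^2+\sum_{i\ge5}x_i^2.$$
Fix $s$ and ignore for the moment the constraint $x_1\ge0$. The minimizer has $x_i=0$ for $i\ge5$. Its other coordinates, with the derivatives that verify the KKT conditions for $y,k\ge0$, are as follows.

| Range | $y$ | $k$ | $\partial V/\partial y$ | $\partial V/\partial k$ |
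|---|---|---|---|---|
| $d\le-\eta$ | $0$ | $0$ | $-d-\eta$ | $-3d-\eta$ |
| $-\eta\le d\le0$ | $\eta+d$ | $0$ | $0$ | $-2d$ |
| $0\le d\le\eta$ | $\eta-d$ | $2d$ | $0$ | $0$ |
| $d\ge\eta$ | $0$ | $(3d+\eta)/2$ | $(d-\eta)/2$ | $0$ |

Thus $y=(\eta-|s-c|)_+$ and $0\le k\le2s$. For $s\le\frac34$ we have $s+y+\tau k<1$, so this point lies in $X$.

The least risk on the slice $X\cap\{x_2=s\}$ is a convex function of $s\in[0,1]$. By the table it has a finite right derivative at 0, so it is strictly increasing when $\Lambda$ is large. For such $\Lambda$, the Pareto set $E_c$ consists exactly of the minimizers on the slices.

A point of $E_c$ with $|s-c|\le\eta/2$ has $y\ge\eta/2$. Consequently, for $0\le s\le\frac12$,
$$\operatorname{dist}(z(c),E_c)\ge\eta/2,\qquad\operatorname{dist}(z(s),E_c)\le2(\eta-|s-c|)_++2\tau.$$

Start at $z(0)$ and alternate $P$ with $E_c$, where $z(c)$ is the last answer to $P$. The rule pays at least $T'\eta/2=\sqrt{T'}/24$. A planner can go to $z(s)$ and make a round trip to each $E_c$. Averaging over $s$ uniform in $[0,\frac12]$ gives
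$$\mathrm{OPT}\le1+2T'(4\eta^2+2\tau)<2.$$
This proves item 3. $\square$

## 7 Conclusions

Minimal variation at each revision and minimal total variation are very different goals. The table summarizes the competitive ratios obtained, for $p=\min\{q,n\}\ge2$.

| Requests | Rule | Ratio |
|---|---|---|
| Assumption P1, fixed $p$ and $\bar\kappa$ | Best deterministic | $\Theta\big((1+(\kappa-1)T)^{1-1/p}\big)$ |
| Assumption P1, fixed $\kappa\in(1,2)$ | Nearest point | $\Theta(\rho^T)$ |
| Assumption P1, fixed $\kappa>1$ | Any randomized | Unbounded in $T$ |
| Portfolios with short sales | Best deterministic | At most 3 |
| Long-only portfolios, fixed $n\ge4$ | Best deterministic | $\Theta(\sqrt T)$ |

Each part of the first formula has a geometric source. The factor $\kappa-1$ is the relative error of restoration from the convex model. The exponent $1-1/p$ comes from the dimension $p-1$ of the set that must be searched. This is the Pareto set itself when $q\le n$, and a neighborhood of boundedly many Lipschitz hypersurfaces when $q>n$.

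Our analysis counts movement and not arithmetic work. It does not determine the dependence on $\kappa$ as $\kappa\to\infty$, the growth rate for randomized rules, or the exponent for quadratics when $2\le q<2n-1$. For long-only portfolios, the lower bound uses four assets and covariances that become ill-conditioned as $T$ grows. Three assets, and uniformly well-conditioned covariances, remain open.
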